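\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{eg}{Example}

\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}_2}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\MI}{MI}

\title{A Volume Barrier for Density Estimation on Symmetric Spaces of Non-Compact Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a symmetric space of non-compact type, of dimension $d$ and rank $\ell$, density estimation in total variation meets a barrier with no Euclidean counterpart.
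At every density, an average of $n$ isotropic kernels of unit integral, centred at the observations, recovers essentially no more mass than fits into a set of volume $O(n\log^{\ell-1}n)$.
This holds even for signed kernels chosen by an oracle, and the order of the volume is sharp.
The barrier extends to all estimators, in the minimax sense, over the mixtures of translates of any one density.
We also prove that a signal of differential entropy $S\geq2$ retains mutual information $S-\ell\log S-O(1)$ under isotropic noise of any size.
Smoothing by small random isometries avoids the barrier.
Consider densities that are $\alpha$-smooth in $L_1$ along the isometry group, as seen from an unknown centre, and supported within distance $R$ of that centre.
When $R$ and the smoothness bound exceed fixed constants, this method attains the minimax rate $\min\{1,(R^\ell/n)^{\alpha/(2\alpha+d)}\}$, while isotropic kernels need exponentially many samples in $R$.
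The idea is to pass to the boundary at infinity, where all isotropic kernels with the same centre look alike.
\end{abstract}

\section{Introduction}
Normalized covariance matrices, electrical impedances and latent positions of network nodes are commonly modelled as points of a symmetric space of non-compact type, such as the hyperbolic plane $\HH$ \cite{AS,HKKM,Krioukov}.
Kernel density estimators (KDEs) on these spaces are built either by correcting a Euclidean kernel for volume distortion \cite{CKA,Pelletier} or by prescribing the Helgason-Fourier transform of the kernel \cite{Asta21,HKKM}.
Asta \cite{Asta21} bounds the squared $L_2$-risk over Sobolev balls by the Euclidean rate $n^{-2\alpha/(2\alpha+d)}$, and \cite{Asta24} is devoted to the matching lower bound.
Euclidean rates also hold on a large class of spaces with doubling volume \cite{CGKPP}.

These results suggest that curvature costs nothing.
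However, the $L_2$-risk overlooks the densities that are wide enough to feel the curvature.
A density spread evenly over volume $v$ has $\|f\|_2^2=1/v$, so the zero function already estimates it well.
We therefore measure error in $L_1$, which is twice the total variation distance.
On $\R^d$, dilating both the density and the kernel leaves the $L_1$-risk unchanged, so spreading a density out does not make it harder to estimate.
We show that in non-compact type the sample size required by a KDE is, up to logarithms, at least the volume that the density occupies.

Throughout, $\X$ is a symmetric space of non-compact type with dimension $d$, rank $\ell$ and base point $o$.
The identity component $\G$ of its isometry group acts on functions by $(gf)(y)=f(g^{-1}y)$.
A function or measure is \textit{isotropic about $x$} if it is invariant under the stabilizer of $x$ in $\G$.
Given independent samples $X_1,\ldots,X_n$ from a density $f$, an \textit{isotropic KDE} is any
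\[
\hat f=\frac1n\sum_{i=1}^nk_i,\qquad k_i\in L_1(\X)\text{ isotropic about }X_i,\qquad\int k_i=1.
\]
The $k_i$ may be signed, may differ from one another, and may depend on the whole sample and on $f$ itself.
Positive constants $c,C,C_0,\ldots$ depend only on $\X$ unless stated otherwise.
Put
\[
\Lambda_f(v)=\sup_{\vol E\leq v}\int_Ef,\qquad V(n,\eps)=C_0\,\eps^{-5}\,n\log^{\ell-1}(en/\eps),
\]
where $C_0$ is the constant produced by Lemma \ref{lem:count}.

\begin{thm}\label{thm:kde}
Fix the following.
\begin{enumerate}
\item a density $f$ on $\X$
\item an integer $n\geq1$ and a real number $0<\eps<1$
\end{enumerate}
Then every isotropic KDE satisfies
\begin{equation}\label{eq:lower}
\E_f\|\hat f-f\|_1\geq2(1-\eps)\big(1-\Lambda_f(V(n,\eps))\big).
\end{equation}
Conversely, if $\|\nabla f\|_1\leq Q$ with $Q\geq1$, the KDE with uniform kernels on balls of radius $\eps/Q$ satisfies
\begin{equation}\label{eq:upper}
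\E_f\|\hat f-f\|_1\leq2\big(1-\Lambda_f(c\,\eps^{d+2}Q^{-d}n)\big)+4\eps.
\end{equation}
Finally, for all large $n$ there are a density bounded by $C/(n\log^{\ell-1}n)$ and a non-negative, non-random isotropic kernel whose KDE has $L_1$-risk at most $3/2$ at that density.
\end{thm}

Two densities are at distance at most $2$.
So (\ref{eq:lower}) describes complete failure when no set of volume $V(n,\eps)$ carries much mass.
The last assertion shows that for $\eps<1/4$ the order $n\log^{\ell-1}n$ in (\ref{eq:lower}) cannot be lowered.

The next theorem concerns arbitrary estimators.
It shows that no regularity assumption preserved by isometries and mixtures can remove the barrier.

\begin{thm}\label{thm:all}
Fix the following.
\begin{enumerate}
\item a density $f_0$ on $\X$
\item an integer $n\geq1$ and a real number $0<\eps<1$
\item a Borel set $D\subset\X$ with $C\eps^{-7}n\log^{\ell-1}(en/\eps)\leq\vol D<\infty$
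\end{enumerate}
Let $\mathcal M$ be the class of mixtures $\int gf_0\,d\mu(g)$, where $\mu$ is a probability measure on $\{g\in\G:go\in D\}$.
Then every estimator $\hat f$ based on $n$ samples and taking densities as values satisfies
\[
\sup_{f\in\mathcal M}\E_f\|\hat f-f\|_1\geq2-6\eps.
\]
For estimators with arbitrary values in $L_1(\X)$ the bound is $1-3\eps$.
\end{thm}

The constants do not depend on $f_0$.
On $\R^d$, by contrast, a wide Gaussian $f_0$ makes the diameter of $\mathcal M$ arbitrarily small for any bounded $D$.
Likewise, wide Gaussian noise on $\R^d$ erases almost all information about a bounded signal.
On $\X$, isotropic noise erases very little.
Write $\MI$ for mutual information and $\Ent(f)=-\int f\log f$.

\begin{thm}\label{thm:info}
Fix the following.
\begin{enumerate}
\item a random point $X\in\X$ with density $f$, where $f\log f\in L_1$ and $\Ent(f)\geq2$
\item a random point $Y\in\X$ whose conditional law given $X$ is isotropic about $X$
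\end{enumerate}
Then
\[
\MI(X;Y)\geq\Ent(f)-\ell\log\Ent(f)-C.
\]
The coefficient $\ell$ cannot be lowered.
\end{thm}

To get past the barrier, we smooth the sample by moving it with a random isometry close to the identity.
Such an isometry moves distant points a long way, so the resulting kernels are far from isotropic.
Closeness to the identity depends on a viewpoint.
Each $z\in\X$ determines a norm $|\cdot|_z$ on the Lie algebra $\mathfrak g$ of $\G$, and a vector-valued distance $H(z,\cdot)$ with values in $\R^\ell$ (Section \ref{sec:sym}).
In rank one, $H$ is the usual distance.

For $\alpha>0$ let $m=\lfloor\alpha\rfloor+1$.
Define $\mathcal S_\alpha(Q,W)$ to be the class of densities $f$ having a \textit{centre} $z\in\X$ at which
\begin{align}
\|(e^\xi-1)^mf\|_1&\leq Q|\xi|_z^\alpha\quad\text{for all }\xi\in\mathfrak g,\tag{S}\\
\sum_I\PP_f\big(H(z,X)\in I\big)^{1/2}&\leq W^{1/2}.\tag{W}
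\end{align}
The sum runs over the unit cubes $I$ of a fixed grid in $\R^\ell$.
For the translation group of $\R^d$, (S) is the usual Nikol'skii condition in $L_1$; a first-order version is studied in \cite{DLS}.
Condition (W) limits the spread of the distance from the centre, but not its size.
It plays the role of the functional $\int\sqrt f$ in \cite{DG}.
The class $\mathcal S_\alpha(Q,W)$ is $\G$-invariant, and the centre is not given to the statistician.

\begin{thm}\label{thm:minimax}
For each $\alpha>0$ there are $Q_0,W_0\geq1$ with the property below. Fix the following.
\begin{enumerate}
\item real numbers $Q\geq Q_0$ and $W\geq W_0$
\item an integer $n\geq1$
\end{enumerate}
Then, with constants depending only on $\X,\alpha,Q$,
\[
\inf_{\hat f}\sup_{f\in\mathcal S_\alpha(Q,W)}\E_f\|\hat f-f\|_1\asymp\min\Big\{1,(W/n)^{\alpha/(2\alpha+d)}\Big\},
\]
where $\hat f$ ranges over all estimators.
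On the other hand, every isotropic KDE has worst-case risk at least $2$ on this class.
\end{thm}

The estimator attaining this rate is explicit, and its tuning uses $\alpha$ and $W$.
For densities of bounded support, the cost of the radius is governed by the rank rather than the dimension.
Below, $\rho$ is half the sum of the positive roots.

\begin{cor}\label{cor:radius}
Fix the following.
\begin{enumerate}
\item real numbers $\alpha>0$, $Q\geq Q_0$ and $R\geq4$
\item the class of densities that satisfy (S) at some point and are supported within distance $R$ of that point
\end{enumerate}
The minimax $L_1$-risk on this class is of order $\min\{1,(R^\ell/n)^{\alpha/(2\alpha+d)}\}$.
Every isotropic KDE has worst-case risk at least $1$ on it whenever $n\leq cR^{1-\ell}e^{2|\rho|R}$.
The constants depend only on $\X,\alpha,Q$.
\end{cor}

The barrier is also visible in $L_2$, once the risk is compared with that of the zero estimator.
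The following statement does not require integrable kernels, so it covers the frequency cutoff of \cite{Asta21}.

\begin{prop}\label{prop:L2}
Let $f$ be a density with $\|f\|_2^2=1/v<\infty$, and let $k\in L_2(\X)$ be non-random and isotropic about $o$.
Put $\hat f=\frac1n\sum_ig_ik$, where $g_io=X_i$. Then
\[
\E_f\|\hat f-f\|_2^2\geq\Big(1-C\,\frac nv\log^C(e+v)\Big)\|f\|_2^2.
\]
\end{prop}

One motivation for KDEs on $\HH$ is the estimation of node densities of networks \cite{AS}.
The standard sparse hyperbolic network model lies beyond the barrier.

\begin{eg}
The basic model of \cite{Krioukov} draws $n$ nodes from the uniform density $f$ on a disc in $\HH$ of radius $R=2\log n+O(1)$.
The area of the disc is of order $n^2$.
By (\ref{eq:lower}) with $\eps=n^{-1/6}$, every isotropic KDE computed from the exact node positions has $L_1$-risk at least $2-O(n^{-1/6})$.

The isometry $e^\xi$ moves the centre $z$ of the disc by at most $|\xi|_z$, so $\|e^\xi f-f\|_1\leq C|\xi|_z$.
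The masses of the unit annuli decay geometrically from the rim inwards.
Hence $f\in\mathcal S_1(Q,W)$ with $Q,W$ independent of $n$, and the estimator of Theorem \ref{thm:minimax} has risk $O(n^{-1/4})$.
\end{eg}

To prove the barrier, we push every density to the boundary of $\X$ at infinity.
This operation contracts $L_1$-distances.
By the mean value property behind Furstenberg's Poisson formula \cite{Furstenberg}, it sends all isotropic kernels centred at $x$ to one boundary density $p_x$.
The choice of kernel thus drops out, and it remains to bound the volume of the set of $x$ for which $p_x$ overlaps a given boundary measure.

The ingredients have several precedents.
Heat kernels started at two different points are known not to merge in $L_1$ \cite{APZ,Vazquez}; this is a two-point form of the phenomenon, for one family of kernels.
The link between boundaries and information retained by a random walk is classical \cite{KV}.
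Our volume bound, Lemma \ref{lem:count}, is closely related to Sj\"ogren's weak-type estimates for Poisson integrals \cite{Sjogren}, which already involve logarithmic corrections in higher rank.
We prove the form we need directly, by the $L_2$ argument of C\'ordoba \cite{Cordoba}.
Kernels are viewed as densities on $\G$ in \cite{Asta21,HKKM}, where they act as Helgason-Fourier multipliers and are therefore isotropic.

\section{Background}
\subsection{Assouad's Lemma}
For non-negative integrable functions write $\|p\wedge q\|=\int\min(p,q)$.
Probability densities satisfy $\|p-q\|_1=2-2\|p\wedge q\|$.
Since $\min(\sum_ia_i,b)\leq\sum_i\min(a_i,b)$ for non-negative numbers, any densities $p_1,\ldots,p_n,q$ satisfy
\begin{equation}\label{eq:affinity}
\Big\|\frac1n\sum_{i=1}^np_i-q\Big\|_1\geq\frac2n\sum_{i=1}^n\big(1-\|p_i\wedge nq\|\big).
\end{equation}

As in \cite{Asta24}, we combine Assouad's Lemma with the Hellinger bound on the affinity of product measures \cite[Chapter 24]{vdV}.
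Under the hypotheses below, that bound is at least $\frac12(1-\frac1{2n})^{2n}\geq\frac18$.
Write $|\theta-\theta'|$ for Hamming distance.

\begin{lem}[Assouad]\label{lem:assouad}
Let $f_\theta$, $\theta\in\{0,1\}^r$, be densities such that
\begin{enumerate}
\item $\|f_\theta-f_{\theta'}\|_1\geq a|\theta-\theta'|$ for all $\theta,\theta'$
\item $\int(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2\leq1/n$ whenever $|\theta-\theta'|=1$.
\end{enumerate}
Then $\max_\theta\E_{f_\theta}\|\hat f-f_\theta\|_1\geq ar/32$ for every estimator based on $n$ samples.
\end{lem}

\subsection{Symmetric Spaces}\label{sec:sym}
The structure theory and integral formulas below can be found in \cite{Helgason84}.
The group $\G$ is semisimple with trivial centre.
Write $\K_x$ for the stabilizer of $x$, $\sigma_x$ for its Haar probability measure, and $\K=\K_o$.
Since $\G$ is unimodular, we can normalize its Haar measure so that $g\mapsto gx$ carries it to the volume measure for every $x$.
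We write $B(x,r)$ for the closed metric ball.

Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition at $o$, with involution $\Theta$.
Rescale the Killing form on each simple ideal so that it gives the Riemannian metric on $\mathfrak p=T_o\X$, and change its sign on $\mathfrak k$.
This defines an $\Ad(\K)$-invariant Euclidean norm on $\mathfrak g$, with $\dist(o,e^\xi o)\leq|\xi|$.
For $z=go$ put $|\xi|_z=|\Ad(g^{-1})\xi|$.

Let $\mathfrak a\cong\R^\ell$ be a maximal abelian subspace of $\mathfrak p$, with closed positive chamber $\mathfrak a^+$.
The positive roots $\beta$ have root spaces $\mathfrak g_\beta$ of dimensions $m_\beta$, and $2\rho=\sum_\beta m_\beta\beta$.
Every pair $(x,y)$ is a translate of $(o,e^Ho)$ for exactly one $H=H(x,y)\in\mathfrak a^+$.
We have $|H(x,y)|=\dist(x,y)$ and, by \cite[Lemma 2.3]{Kassel},
\begin{equation}\label{eq:lip}
|H(x,y)-H(x',y)|\leq\dist(x,x').
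\end{equation}

Put $\tau(x,y)=2\rho(H(x,y))$, which is comparable to $\dist(x,y)$.
The number $e^{\tau(o,go)}$ is the product of the $d-\ell$ largest singular values of $\Ad(g)$.
This product is submultiplicative and unchanged by $g\mapsto g^{-1}$.
Hence $\tau$ is a $\G$-invariant metric.
Define a weight and a measure on $\X$ by
\[
w(y)=e^{-\tau(o,y)},\qquad d\omega=w(y)\,dy.
\]
By the polar integration formula, $H(o,\cdot)$ carries $\omega$ to $c\prod_\beta(1-e^{-2\beta(H)})^{m_\beta}\,dH$ on $\mathfrak a^+$.
Consequently, for unit cubes $I$, $R\geq1$ and $t\geq2$,
\begin{equation}\label{eq:omega}
\omega\{H(o,\cdot)\in I\}\leq C,\qquad\omega(B(o,R))\asymp R^\ell,\qquad\vol\{\tau(o,\cdot)\leq t\}\geq ce^tt^{\ell-1}.
\end{equation}

\begin{eg}
For $\eta>0$ let $k_\eta(x,y)$ be proportional to $e^{-(1+\eta)\tau(x,y)}$, normalized to be a density in $y$.
This is possible by (\ref{eq:omega}).
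The kernel is symmetric, and $k_\eta(x,\cdot)$ is isotropic about $x$.
The triangle inequality gives
\begin{equation}\label{eq:harnack}
k_\eta(x,y)\leq e^{(1+\eta)\tau(o,x)}k_\eta(o,y).
\end{equation}
\end{eg}

\subsection{Helgason-Fourier Analysis}
Let $\mathbf A=\exp\mathfrak a$ and let $\mathbf M$ be its centralizer in $\K$.
Let $\N$ and $\bar\N$ be the nilpotent subgroups attached to the positive and negative roots.
The \textit{Furstenberg boundary} is $\B=\G/\mathbf{MA}\bar\N$.
Each $\K_x$ acts transitively on $\B$, so it preserves a unique probability measure $\nu_x$, and $\nu_{gx}=g\nu_x$.

The group $\N$ acts simply transitively on an open subset of $\B$ of full measure, and we identify this subset with $\N$.
For a suitable Haar measure on $\N$, the density $p$ of $\nu_o$ satisfies
\begin{equation}\label{eq:p}
0<p\leq1,\qquad\int_\N p^{q}<\infty\quad\text{for every }q>1/2.
\end{equation}
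The second property is the convergence of the integral defining Harish-Chandra's $c$-function; see \cite[Ch.\ I \S5 and Ch.\ IV \S6]{Helgason84}.

Every $x\in\X$ is uniquely $ue^Ao$ with $u\in\N$ and $A=A_x\in\mathfrak a$.
In these coordinates $dx=c\,e^{-2\rho(A)}\,du\,dA$ and $|A_x-A_y|\leq\dist(x,y)$.
The density of $\nu_x$ on $\N$ is
\begin{equation}\label{eq:px}
p_x(b)=e^{-2\rho(A)}\,p(e^{-A}u^{-1}be^A).
\end{equation}
Since $\N$ is unimodular, this expression also integrates to $1$ in $u$ when $A$ and $b$ are fixed.
Harish-Chandra's estimate for the ground spherical function (see \cite[Proposition 2.2.12]{AJ}) reads
\begin{equation}\label{eq:xi}
\Xi(x,y):=\int_\N\sqrt{p_xp_y}\leq C(1+\dist(x,y))^Ce^{-\tau(x,y)/2}\leq Ce^{-c\dist(x,y)}.
\end{equation}

\begin{eg}
In the half-plane model of $\HH$ we have $\ell=1$, $\tau=\dist$, $\B=\R\cup\{\infty\}$ and $\N=\R$.
With respect to $db/\pi$, the boundary density of $u+it$ is the Cauchy density $t/(t^2+(b-u)^2)$.
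\end{eg}

The Helgason-Fourier transform \cite[Ch.\ III]{Helgason08} has the form $\mathcal H[f](\lambda,b)=\int f(x)e_{\lambda,b}(x)\,dx$.
For real frequencies $\lambda\in\mathfrak a$, the waves satisfy $|e_{\lambda,b}(x)|^2=p_x(b)/p(b)$.
There is a measure $\Pi$ on $\mathfrak a$ with $\|f\|_2^2=\iint|\mathcal H[f]|^2\,d\nu_o\,d\Pi$.
If $k\in L_2(\X)$ is isotropic about $o$, then for a function $\tilde k$ of $\lambda$ alone,
\begin{equation}\label{eq:multiplier}
\mathcal H[gk](\lambda,b)=\tilde k(\lambda)e_{\lambda,b}(go),\qquad|\tilde k(\lambda)|\leq\int|k(y)|\,\Xi(o,y)\,dy.
\end{equation}

Only Proposition \ref{prop:L2} uses real frequencies.
The theorems use the single imaginary frequency at which the wave is the Poisson kernel $p_x/p$.
For a finite signed measure or integrable function $\mu$ on $\X$, define
\[
\partial\mu=\int_\X p_x\,d\mu(x)\in L_1(\N).
\]
The map $\partial$ is linear, preserves positivity and total mass, and satisfies $\|\partial f\|_1\leq\|f\|_1$.

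\section{Main Proofs}
\subsection{Passing to the Boundary}

\begin{lem}\label{lem:mean}
If $\mu$ is isotropic about $x$, then $\partial\mu=\mu(\X)\,p_x$.
\end{lem}
\begin{proof}
The signed measure $\int\nu_y\,d\mu(y)$ on $\B$ is $\K_x$-invariant and has total mass $\mu(\X)$.
Since the compact group $\K_x$ acts transitively on $\B$, this measure equals $\mu(\X)\nu_x$.
\end{proof}

\begin{lem}\label{lem:count}
Let $T\geq1$ and $0<\eps<1$. If $F\geq0$ and $\int_\N F\leq T$, then
\[
\vol\{x\in\X:\|p_x\wedge F\|\geq\eps\}\leq V(T,\eps).
\]
\end{lem}
\begin{proof}
It suffices to bound the volume of an arbitrary bounded Borel subset $E$ of this set.
Let $\delta=c\eps^3$ with $c$ small. For $j\in\mathbb Z$ put
\[
E_j=\{x\in E:j\leq2\rho(A_x)<j+1\},\qquad L_j=\{b\in\N:F(b)>\delta e^{-j}\}.
\]
Write $v_j=\vol E_j$ and $a_j=e^{-j}|L_j|$, where $|L_j|$ is Haar measure.
Summing a geometric series at each point of $\N$ gives
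\begin{equation}\label{eq:levels}
\sum_ja_j\leq2T/\delta.
\end{equation}

Let $x\in E_j$. By (\ref{eq:px}), a change of variables and (\ref{eq:p}),
\[
\int_{\N\setminus L_j}\min(p_x,F)\leq\int_\N\min(p_x,\delta e^{-j})\leq\int_\N\min(p,e\delta)\leq(e\delta)^{1/3}\int_\N p^{2/3}\leq\frac\eps2.
\]
Therefore $\int_{L_j}p_x\geq\eps/2$.
Integrating over $x\in E_j$ and applying the Cauchy-Schwarz inequality in $L_2(\N)$, we get
\begin{equation}\label{eq:cs}
\frac{\eps^2v_j^2}4\leq|L_j|\int_{E_j}\int_{E_j}\langle p_x,p_y\rangle\,dy\,dx.
\end{equation}

Fix $x\in E_j$ and $r\geq1$, and split the inner integral according to whether $|A_y-A_x|\leq r$.
For each $A$ we have $\int_\N\langle p_x,p_{ue^Ao}\rangle\,du=1$.
The slab $\{j\leq2\rho(A)<j+1\}$ meets a ball of radius $r$ in a set of Lebesgue measure at most $Cr^{\ell-1}$.
Since $dy=c\,e^{-2\rho(A)}\,du\,dA$, the points with $|A_y-A_x|\leq r$ contribute at most $Ce^{-j}r^{\ell-1}$.

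For the remaining $y\in E_j$ we have $\dist(x,y)>r$ and $p_x,p_y\leq e^{-j}$.
By (\ref{eq:xi}),
\[
\langle p_x,p_y\rangle\leq e^{-j}\,\Xi(x,y)\leq Ce^{-j}e^{-cr}.
\]
Substituting both bounds into (\ref{eq:cs}) gives
\[
\eps^2v_j\leq Ca_j\big(r^{\ell-1}+e^{-cr}v_j\big).
\]
By (\ref{eq:levels}), a choice $r=C\log(eT/\eps)$ ensures $Ca_je^{-cr}\leq\eps^2/2$ for every $j$.
Then $v_j\leq C\eps^{-2}a_jr^{\ell-1}$.
Summing over $j$ with (\ref{eq:levels}) proves the lemma.
\end{proof}

\subsection{The Barrier}

\begin{proof}[Proof of Theorem \ref{thm:kde}]
By Lemma \ref{lem:mean}, $\partial\hat f=\frac1n\sum_ip_{X_i}$ whatever the kernels are.
The set $E=\{x:\|p_x\wedge n\,\partial f\|\geq\eps\}$ is non-random, and $\vol E\leq V(n,\eps)$ by Lemma \ref{lem:count}.
For every sample, (\ref{eq:affinity}) gives
\[
\|\hat f-f\|_1\geq\|\partial\hat f-\partial f\|_1\geq\frac{2(1-\eps)}n\,\#\{i:X_i\notin E\}.
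\]
Taking expectations proves (\ref{eq:lower}).

For (\ref{eq:upper}), let $h=\eps/Q$ and $\bar f=\E\hat f$.
Then $\bar f(go)$ is an average of $f(ge^\xi o)$ over $\xi\in\mathfrak p$ with $|\xi|\leq h$, with weights independent of $g$.
Right invariance of Haar measure gives
\[
\int_\G|f(ge^\xi o)-f(go)|\,dg\leq|\xi|\int_0^1\int_\G|\nabla f|(ge^{t\xi}o)\,dg\,dt\leq Q|\xi|.
\]
Hence $\|\bar f-f\|_1\leq\eps$.
Since $\vol B(o,h)\geq ch^d$, the variance of $\hat f(y)$ is at most $C\bar f(y)/(nh^d)$.
If $E'$ is any set of volume at most $c\eps^2h^dn$, with $c$ small, Cauchy-Schwarz then gives $\E\int_{E'}|\hat f-\bar f|\leq\eps$.
Therefore
\[
\E\|\hat f-f\|_1=2\,\E\int(f-\hat f)_+\leq2\int_{\X\setminus E'}f+4\eps.
\]
Optimizing over $E'$ proves (\ref{eq:upper}).

For the last assertion, put $T=n/(2e)$ and $k=k_\eta$ with $\eta=1/\log T$.
Let $u$ be the uniform density on $D=\{\tau(o,\cdot)\leq\log T\}$, and set
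\[
u'=\int u(x)k(x,\cdot)\,dx,\qquad f=(u+u')/2.
\]
Symmetry of $k$ gives $f\leq1/\vol D$, which is at most $C/(n\log^{\ell-1}n)$ by (\ref{eq:omega}).
Generate each sample by choosing $u$ or $u'$ with a fair coin.
Split the KDE $\frac1n\sum_ik(X_i,\cdot)$ accordingly as $\hat f_1+\hat f_2$, so that $\E\hat f_1=u'/2$.
By (\ref{eq:harnack}), $k(x,y)\leq eTk(o,y)$ for $x\in D$. Thus
\[
\operatorname{Var}\hat f_1(y)\leq\frac1{2n}\int u(x)k(x,y)^2\,dx\leq\frac14\,k(o,y)\,u'(y).
\]
Cauchy-Schwarz gives $\E\|\hat f_1-u'/2\|_1\leq1/2$.
Also $\E\|\hat f_2-u/2\|_1\leq\E\|\hat f_2\|_1+1/2=1$.
So the risk is at most $3/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
For $z=go$ put $k_z=\int_\K g\kappa f_0\,d\sigma_o(\kappa)$.
This density is isotropic about $z$, so $\partial k_z=p_z$.
Let $M=\lceil n/\eps\rceil$, and draw $Z_1,\ldots,Z_M$ independently and uniformly from $D$.
The random density $f=\frac1M\sum_jk_{Z_j}$ belongs to $\mathcal M$.
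Generate the sample by drawing independent uniform labels $J_1,\ldots,J_n\in\{1,\ldots,M\}$ and then drawing $X_i$ from $k_{Z_{J_i}}$.

If $\hat f$ is a density, then (\ref{eq:affinity}) gives
\[
\|\hat f-f\|_1\geq\|\partial\hat f-\partial f\|_1\geq2-\frac2M\sum_{j=1}^M\|p_{Z_j}\wedge M\partial\hat f\|.
\]
Condition on the labels.
At most $n\leq\eps M$ indices occur among them, and each contributes at most $1$ to the sum.
For any other index $j$, the point $Z_j$ is uniform on $D$ and independent of $\hat f$.
By Lemma \ref{lem:count} and the hypothesis on $\vol D$, its expected contribution is at most
\[
\eps+V(M,\eps)/\vol D\leq2\eps.
\]
The average risk is therefore at least $2-6\eps$.

For a general $\hat f$, let $\check f=\hat f_+/\int\hat f_+$, or a fixed density if $\hat f_+=0$.
For every density $f$,
\[
\|\hat f-\check f\|_1=\int\hat f_-+\Big|\int\hat f_+-1\Big|\leq\|\hat f-f\|_1.
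\]
So $\|\check f-f\|_1\leq2\|\hat f-f\|_1$, and the second bound follows from the first.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:info}]
Given $(X,Y)$, draw a boundary point $b$ from $p_Y$.
By Lemma \ref{lem:mean}, the conditional density of $b$ given $X$ is $p_X$.
Its marginal density is $F=\partial f$.
By data processing, $I_0:=\MI(X;b)\leq\MI(X;Y)$, and we may assume $I_0<\infty$.

The variable $\iota=\log(p_X(b)/F(b))$ has mean $I_0$ and satisfies $\PP(\iota<-t)\leq e^{-t}$.
Hence $\E\iota_+\leq I_0+1$.
For $0<\eps<1$, let $J_\eps(x)$ be the least integer $j\geq0$ with $\PP(\iota\leq j\mid X=x)\geq\eps$.
This is the conditional quantile function of $\lceil\iota_+\rceil$.
So $s_\eps:=\E J_\eps(X)$ is finite, and
\[
\int_0^1s_\eps\,d\eps\leq I_0+2.
\]

If $J_\eps(x)=j$, then $\|p_x\wedge e^jF\|\geq\eps$.
Lemma \ref{lem:count} therefore gives
\[
\vol\{J_\eps=j\}\leq C\eps^{-6}e^j(1+j)^{\ell-1}.
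\]
Let $q_j=\PP(J_\eps(X)=j)$.
Comparison with a geometric law gives $-\sum_jq_j\log q_j\leq1+\log(1+s_\eps)$.
Applying Jensen's inequality on each set $\{J_\eps=j\}$, and then to $\log(1+j)$, we obtain
\[
\Ent(f)\leq\sum_jq_j\log\frac{\vol\{J_\eps=j\}}{q_j}\leq s_\eps+\ell\log(1+s_\eps)+6\log(1/\eps)+C.
\]
Integrate over $\eps$ and use concavity to get $\Ent(f)\leq I_0+\ell\log(3+I_0)+C$.
This proves the inequality when $I_0\leq\Ent(f)$, and otherwise it is trivial.

For sharpness, let $f=w1_{B(o,R)}/\omega(B(o,R))$ with $R$ large.
By (\ref{eq:omega}),
\[
\Ent(f)=\E\tau(o,X)+\ell\log R+O(1).
\]
In particular $\Ent(f)\to\infty$ and $\Ent(f)\leq CR$.
Draw $Y$ from $k_\eta(X,\cdot)$ with $\eta=1/R$.
Mutual information is at most the mean Kullback-Leibler divergence from the conditional law to any fixed law.
Taking $k_\eta(o,\cdot)$ as that law and using (\ref{eq:harnack}),
\[
\MI(X;Y)\leq(1+1/R)\,\E\tau(o,X)\leq\Ent(f)-\ell\log\Ent(f)+C.\qedhere
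\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:L2}]
We minimize frequency by frequency, as Watson and Leadbetter \cite{WL} do on the line.
Put
\[
s(\lambda)=\int_\B|\mathcal H[f](\lambda,b)|^2\,d\nu_o(b),\qquad s_0=\iint\Xi(x,y)f(x)f(y)\,dx\,dy.
\]
Since $|e_{\lambda,b}(x)|^2=p_x(b)/p(b)$, we have $s(\lambda)\leq s_0\leq1$ and $\int_\B|e_{\lambda,b}(x)|^2\,d\nu_o=1$.
By (\ref{eq:multiplier}) and the Plancherel formula,
\begin{align*}
\E\|\hat f-f\|_2^2&=\int\Big(|\tilde k-1|^2s+|\tilde k|^2\,\frac{1-s}n\Big)d\Pi\\
&\geq\int\frac{s(1-s)}{1+(n-1)s}\,d\Pi\geq(1-ns_0)\|f\|_2^2.
\end{align*}
Let $r\geq1$.
By (\ref{eq:xi}), pairs at distance greater than $r$ contribute at most $Ce^{-cr}$ to $s_0$.
The other pairs give the quadratic form of convolution with $\Xi(o,\cdot)1_{B(o,r)}$.
By (\ref{eq:multiplier}), (\ref{eq:xi}) and (\ref{eq:omega}), its multiplier is bounded by $\int_{B(o,r)}\Xi(o,y)^2\,dy\leq Cr^C$.
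Thus $s_0\leq Cr^C/v+Ce^{-cr}$, and we take $r=C\log(e+v)$.
\end{proof}

\subsection{Smoothing by Random Isometries}
From now on, constants may also depend on $\alpha$.
Let $U_h=\{e^\xi:|\xi|\leq h\}\subset\G$.
This set is invariant under inversion and under conjugation by $\K$.
For small $h$, its Haar measure is of order $h^{\dim\G}$, and $U_hU_h\subset U_{3h}$.
The essential feature of the next two lemmas is their uniformity in $x$.

\begin{lem}\label{lem:stab}
There is $h_0>0$ such that $\sigma_x(U_h)\asymp h^{\dim\K}w(x)$ for all $h\leq h_0$ and $x\in\X$.
\end{lem}
\begin{proof}
After conjugating by $\K$ we may assume $x=ao$, where $a=e^H$ and $H\in\mathfrak a^+$.
Then $\sigma_x(U_h)=\sigma_o(\K\cap a^{-1}U_ha)$.
We claim that
\[
\K\cap a^{-1}U_ha=\exp\mathcal E,\qquad\mathcal E=\{\xi\in\mathfrak k:|\Ad(a)\xi|\leq h\}.
\]
One inclusion is clear.
For the other, an element of the left side is $e^\xi$ for some $\xi\in\mathfrak g$ with $|\Ad(a)\xi|\leq h$.
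As it lies in $\K$, it also equals $e^{\Theta\xi}$.
The operators $\ad\xi$ and $\ad\Theta\xi$ are both conjugate to $\ad(\Ad(a)\xi)$.
So their eigenvalues have modulus less than $\pi$ when $h_0$ is small, regardless of $a$.
The matrix exponential is injective on such operators.
Hence $\xi=\Theta\xi$, that is, $\xi\in\mathfrak k$.

Choose an orthonormal basis of the Lie algebra of $\mathbf M$.
Complete it to one of $\mathfrak k$ with the vectors $(v+\Theta v)/\sqrt2$, where $v$ runs through orthonormal bases of the positive root spaces $\mathfrak g_\beta$.
The images of these vectors under $\Ad(a)$ are orthogonal.
Their lengths are $1$ and $\cosh(2\beta(H))^{1/2}\asymp e^{\beta(H)}$ respectively.
Thus $\mathcal E$ is an ellipsoid of volume comparable to $h^{\dim\K}e^{-2\rho(H)}$, contained in the ball of radius $h$ in $\mathfrak k$.
On that ball, $\exp$ is injective with Jacobian comparable to $1$.
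\end{proof}

Fix a smooth radial probability density $\chi$ on $\mathfrak g$, supported in the unit ball, and let $\zeta$ be drawn from $\chi$.
For small $h$, define $\psi_{h,x}$ to be the density of the random point $e^{h\zeta}x$.
It is supported in $U_hx$.

\begin{lem}\label{lem:psi}
There is $0<h_1\leq1/4$ such that the following hold for all $h\leq h_1$ and $x\in\X$.
\begin{enumerate}
\item[(a)] If $y\in U_hx$, then $|H(o,y)-H(o,x)|\leq h$, and hence $w(y)\asymp w(x)$.
\item[(b)] $\psi_{h,x}\leq Ch^{-d}w$.
\item[(c)] $\omega(U_hx)\asymp h^d$.
\item[(d)] $\|(e^\xi-1)^m\psi_{h,x}\|_1\leq C(|\xi|/h)^\alpha$ for all $\xi\in\mathfrak g$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) follows from $H(o,gx)=H(g^{-1}o,x)$ and (\ref{eq:lip}).

For $\phi\in L_1(\G)$, the image of $\phi(g)\,dg$ under $g\mapsto gx$ has density
\[
(T_x\phi)(gx)=\int_{\K_x}\phi(g\kappa)\,d\sigma_x(\kappa).
\]
The map $T_x$ contracts $L_1$-norms and commutes with left translations.
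We have $\psi_{h,x}=T_x\phi_h$, where $\phi_h$ is the density of $e^{h\zeta}$ on $\G$.
In exponential coordinates, $\phi_h$ is $h^{-\dim\G}\chi(\cdot/h)$ divided by a fixed smooth positive function.

If $g$ and $g\kappa$ lie in $U_h$, then $\kappa\in U_{3h}$.
So $\psi_{h,x}\leq Ch^{-\dim\G}\sigma_x(U_{3h})$.
As $d=\dim\G-\dim\K$, Lemma \ref{lem:stab} and (a) give (b).

Integrating (b) over $U_hx$ gives the lower bound in (c).
The function $T_x1_{U_{3h}}$ is at least $\sigma_x(U_h)$ on $U_hx$, and its integral is at most $Ch^{\dim\G}$.
Therefore $\vol(U_hx)\leq Ch^d/w(x)$, which gives the upper bound in (c).

Finally, let $D_\xi$ be the generator of left translation by $e^{t\xi}$.
The left side of (d) is at most
\[
\|(e^\xi-1)^m\phi_h\|_1\leq\min\{2^m,\|D_\xi^m\phi_h\|_1\}\leq C\min\{1,(|\xi|/h)^m\}\leq C(|\xi|/h)^\alpha.\qedhere
\]
\end{proof}

For $z=go$, let $\psi^z_{h,x}$ be the density of $ge^{h\zeta}g^{-1}x$.
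It does not depend on the choice of $g$, because $\chi$ is radial.
The estimator with centre $z$ and bandwidth $h\leq h_1/m$ is
\[
\hat f_{z,h}=\frac1n\sum_{i=1}^n\sum_{j=1}^m(-1)^{j+1}\binom mj\psi^z_{jh,X_i}.
\]
It always satisfies $\|\hat f_{z,h}-f\|_1\leq2^m$.

\begin{lem}\label{lem:risk}
If $f$ satisfies (S) at $z$, then $\|\E\hat f_{z,h}-f\|_1\leq Qh^\alpha$.
If it also satisfies (W) at $z$, then
\[
\E\|\hat f_{z,h}-f\|_1\leq Qh^\alpha+C\big(W/(nh^d)\big)^{1/2}.
\]
\end{lem}
\begin{proof}
By equivariance we may take $z=o$.
The binomial theorem gives $\E\hat f_{o,h}=f-\E(1-e^{h\zeta})^mf$, so (S) bounds the bias.

Fix $j\leq m$ and let $f_j=\E\psi_{jh,X_1}$, the density of $e^{jh\zeta}X_1$.
By Lemma \ref{lem:psi}(b), the variance of $\frac1n\sum_i\psi_{jh,X_i}(y)$ is at most $Cw(y)f_j(y)/(nh^d)$.
Put $S_I=\{H(o,\cdot)\in I\}$.
By Cauchy-Schwarz and (\ref{eq:omega}),
\[
\int\sqrt{wf_j}\leq\sum_I\omega(S_I)^{1/2}\Big(\int_{S_I}f_j\Big)^{1/2}\leq C\sum_I\Big(\int_{S_I}f_j\Big)^{1/2}.
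\]
By Lemma \ref{lem:psi}(a), $\int_{S_I}f_j$ is at most the sum of $\int_{S_{I'}}f$ over the $3^\ell$ cubes $I'$ touching $I$.
So (W) bounds the right side by $CW^{1/2}$.
Summing over $j$ finishes the proof.
\end{proof}

The boundary also lets us locate the centre, however far the data lie from it.

\begin{lem}\label{lem:centre}
There is a randomized estimator $\hat z$, based on $n\geq3$ samples, with the following property.
If $f$ satisfies (S) at $z$, then $\PP(\dist(\hat z,z)>r_0)\leq e^{-cn}$, where $r_0$ depends only on $\X,\alpha,Q$.
\end{lem}
\begin{proof}
We first construct an equivariant Borel map $\Gamma:\B^3\to\X$, defined almost everywhere.
Let $b_\infty\in\B$ be the point with stabilizer $\mathbf{MA}\N$.
Let $b_0$ be the identity of $\N\subset\B$, whose stabilizer is $\mathbf{MA}\bar\N$.
Call a triple $(b_\infty,b_0,u)$ with $u\in\N$ \textit{standard} if the component of $\log u$ in $\mathfrak g_\beta$ has norm $1$ for every simple root $\beta$.

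Almost every triple is the image of a standard triple under some $g\in\G$.
Indeed, move its first point to $b_\infty$ using $\K$, and then its second point to $b_0$ using $\N$.
The simple-root components of the third point are almost surely non-zero.
The element $e^A$ multiplies them by $e^{\beta(A)}$, and the simple roots form a basis of $\mathfrak a^*$.
So exactly one $A$ makes the triple standard.

An element carrying one standard triple to another fixes $b_\infty$ and $b_0$, so it lies in $\mathbf{MA}$.
Since $\mathbf M$ preserves the norm on each root space, it lies in $\mathbf M\subset\K$.
Hence the value $\Gamma=go$ is well defined and equivariant.

Draw $b_i$ from $p_{X_i}$, independently for each $i$.
Apply $\Gamma$ to $\lfloor n/3\rfloor$ disjoint triples to get independent candidate centres.
Following the metric median device of \cite{HS}, consider for each candidate the smallest closed ball about it that contains more than half of the candidates.
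Let $\hat z$ be the first candidate for which this radius is least.

To analyse $\hat z$, assume $z=o$.
The $b_i$ have density $F=\partial f$.
Fix $h\leq h_1/m$ with $Qh^\alpha\leq1/30$.
By Lemma \ref{lem:psi}, each $\psi_{jh,x}$ with $1\leq j\leq m$ is dominated by
\[
Ch^{-d}\,w\,1\{|H(o,\cdot)-H(o,x)|\leq1\}.
\]
This function is isotropic about $o$ and has integral at most $Ch^{-d}$, by (\ref{eq:omega}).
Lemma \ref{lem:mean} therefore gives $|\partial\,\E\hat f_{o,h}|\leq Lp$, where $L=Ch^{-d}$.
With the bias bound of Lemma \ref{lem:risk}, this yields $\int(F-Lp)_+\leq1/30$.
Consequently
\[
\PP\big(\dist(\Gamma(b_1,b_2,b_3),o)>r\big)\leq L^3\,\nu_o^{\otimes3}\{\dist(\Gamma,o)>r\}+1/10.
\]
The right side is at most $1/5$ for some $r$ depending only on $\X,\alpha,Q$.

By Hoeffding's inequality, more than half of the candidates lie in $B(o,r)$, except on an event of probability at most $e^{-cn}$.
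In that case the ball selected about $\hat z$ has radius at most $2r$ and meets $B(o,r)$.
So we may take $r_0=3r$.
\end{proof}

The matching lower bound uses a mesh of the sets $U_hx$ in place of a mesh of metric balls.

\begin{lem}\label{lem:mesh}
There is $Q_0\geq1$ such that the following holds for all $R\geq4$ and $n\geq1$.
Over the densities supported in $B(o,R)$ that satisfy (S) at $o$ with constant $Q_0$, the minimax $L_1$-risk is at least $c\min\{1,(R^\ell/n)^{\alpha/(2\alpha+d)}\}$.
\end{lem}
\begin{proof}
By Lemma \ref{lem:psi}(d), we can choose $Q_0$ so that every $\psi_{h_1,x}$ satisfies (S) at $o$ with constant $Q_0/2$.
Let $u$ be the density proportional to $w1_{B(o,R-1)}$, and put
\[
f_*=\int u(x)\psi_{h_1,x}\,dx=\E\big[e^{h_1\zeta}u\big].
\]
Then $f_*$ satisfies (S) with constant $Q_0/2$.
By Lemma \ref{lem:psi}(a) and (\ref{eq:omega}), it is supported in $B(o,R)$, and $f_*\geq cR^{-\ell}w$ on $B(o,R-2)$.

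Set $h=h_2\min\{1,(R^\ell/n)^{1/(2\alpha+d)}\}$, where $h_2\leq h_1/3$ is a small constant.
Take a maximal family of points $x_i\in B(o,R-3)$ for which the sets $U_hx_i$ are disjoint.
These sets lie in $B(o,R-2)$, and by maximality the sets $U_{3h}x_i$ cover $B(o,R-3)$.
By Lemma \ref{lem:psi}(c) and (\ref{eq:omega}), the number of points is of order $R^\ell h^{-d}$.
For small $h_2$ we can therefore keep $2r$ of them, where $r\geq1$ and $r\asymp R^\ell h^{-d}$.

Lemma \ref{lem:psi}(b) gives $\psi_{h,x_i}\leq Crf_*$.
For $\theta\in\{0,1\}^r$ and a small constant $0<c_0\leq1$, define
\[
f_\theta=f_*+\frac{c_0h^\alpha}r\sum_{j=1}^r\theta_j\big(\psi_{h,x_{2j}}-\psi_{h,x_{2j-1}}\big).
\]
The bumps have disjoint supports, so $f_\theta\geq f_*/2$ for small $c_0$.
Thus $f_\theta$ is a density supported in $B(o,R)$.
By Lemma \ref{lem:psi}(d), it satisfies (S) with constant $Q_0/2+Cc_0\leq Q_0$.
Moreover,
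\[
\|f_\theta-f_{\theta'}\|_1=\frac{2c_0h^\alpha}r\,|\theta-\theta'|.
\]
If $|\theta-\theta'|=1$, then for small $h_2$,
\[
\int\big(\sqrt{f_\theta}-\sqrt{f_{\theta'}}\big)^2\leq2\int\frac{(f_\theta-f_{\theta'})^2}{f_*}\leq\frac{Ch^{2\alpha}}r\leq\frac{Ch^{2\alpha+d}}{R^\ell}\leq\frac1n.
\]
Lemma \ref{lem:assouad} now bounds the minimax risk below by $c_0h^\alpha/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax} and Corollary \ref{cor:radius}]
A ball of radius $R\geq1$ in $\R^\ell$ meets at most $C_1R^\ell$ cubes of the grid, where $C_1\geq1$ depends only on $\ell$.
By Cauchy-Schwarz, a density supported in $B(z,R)$ satisfies (W) at $z$ with $W=C_1R^\ell$.
Put $W_0=4^\ell C_1$.
Lemma \ref{lem:mesh} gives the minimax lower bound of the corollary.
With $R=(W/C_1)^{1/\ell}$ it gives that of the theorem.

For the upper bounds it suffices to treat $\mathcal S_\alpha(Q,W)$; constants may now depend on $Q$.
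If $n<\max(W,6)$, the zero estimator attains the claimed order.
Otherwise, compute $\hat z$ from half of the sample, and compute $\hat f_{\hat z,h}$ from the other half with
\[
h=\frac{h_1}m\Big(\frac Wn\Big)^{1/(2\alpha+d)}.
\]
Let $z$ be a centre of $f$, and suppose $\dist(\hat z,z)\leq r_0$.
The norms $|\cdot|_z$ and $|\cdot|_{\hat z}$ are then comparable, and $|H(\hat z,\cdot)-H(z,\cdot)|\leq r_0$ by (\ref{eq:lip}).
So $f$ satisfies (S) and (W) at $\hat z$ with constants $CQ$ and $CW$.
Conditioning on $\hat z$ and applying Lemmas \ref{lem:risk} and \ref{lem:centre}, we get
\[
\E\|\hat f_{\hat z,h}-f\|_1\leq Ch^\alpha+C\Big(\frac W{nh^d}\Big)^{1/2}+2^me^{-cn}\leq C\Big(\frac Wn\Big)^{\alpha/(2\alpha+d)}.
\]
By convexity, averaging over the auxiliary randomness gives a non-randomized estimator with no greater risk.

It remains to treat isotropic KDEs.
Take $f=\psi_{h_1,x}$.
At $o$, it satisfies (S) with constant $Q_0$.
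It also satisfies (W) with constant $2^\ell\leq W_0$, because $H(o,\cdot)$ maps its support into a ball of radius $1/4$.
Since $f\leq Cw(x)$, Theorem \ref{thm:kde} gives
\[
\E_f\|\hat f-f\|_1\geq2(1-\eps)\big(1-Cw(x)V(n,\eps)\big).
\]
Letting $\dist(o,x)\to\infty$ and then $\eps\to0$ shows that the worst-case risk over $\mathcal S_\alpha(Q,W)$ is at least $2$.

For the corollary, regard $\rho$ as a vector in $\mathfrak a^+$, and take $x=e^{(R-1)\rho/|\rho|}o$ and $\eps=1/4$.
Then $f$ is supported in $B(o,R)$ and $w(x)=e^{-2|\rho|(R-1)}$.
The last display is at least $1$ whenever $n\leq cR^{1-\ell}e^{2|\rho|R}$.
\end{proof}

\end{document}
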